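\documentclass[a4paper,reqno]{amsart}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}

\title{Orthonormal Expansions and\\ $G$-equivariant Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Aronsson says that a $G$-equivariant layer is convolutional whenever its outputs lie in a left-invariant reproducing kernel Hilbert space. We give an elementary proof that writes the kernel down. If $\phi$ is the layer and $(u_n)$ is any orthonormal basis of its input space, then the kernel is $\sum_n (\phi u_n)(e)\,u_n^*$, and the convolution formula results from expanding the input in a translate of this basis. No representation theorem is needed. The proof applies to every second-countable locally compact group, and it leads to an exact description of the layers with square-integrable kernels.
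\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Many learning tasks have a symmetry that is known before any data has been seen. \emph{Convolutional neural networks (CNNs)} exploit one such symmetry by using the same weights at every pixel, so that shifting an image shifts the features computed from it. \emph{$G$-equivariant convolutional neural networks (GCNNs)} \cite{CGW,CW} do the same for data on a homogeneous space $G/K$, with the group $G$ in place of the shifts.

Convolutions always respect the symmetry, and one would like to know when a linear layer that respects the symmetry must be a convolution. Aronsson \cite[Theorem 14]{Aronsson} proved that this is so, for a unimodular Lie group $G$ and a compact subgroup $K$, if the layer takes values in a left-invariant reproducing kernel Hilbert space (RKHS).\footnote{Numbered references to \cite{Aronsson} follow the arXiv version of May 2021.} His proof splits the output at the identity into components and applies the Riesz representation theorem to each. It then splits the representing vectors into components, assembles these into a matrix, and repeats a calculation made earlier for reproducing kernels to move from the identity to other points.

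In this paper we show that the familiar argument for ordinary CNNs already proves the theorem, once single-pixel images are replaced by an arbitrary orthonormal basis. There are two contributions:
\begin{itemize}
\item We prove the theorem from an explicit formula for the kernel (Theorem \ref{thm:main}). A bound on the rows of a finite matrix shows that the formula converges, and a one-line calculation shows that it is correct. The Riesz theorem and the calculations in components are not needed, and neither are orthogonal projections or adjoint operators.

\item We deduce that an equivariant layer has a square-integrable kernel exactly when all of its outputs are continuous (Corollary \ref{cor:continuous}).
\end{itemize}

The closest earlier work is \cite{Aronsson}, which contains the only previous proof of the theorem that we know. We share with it the idea of evaluating the output at the identity, a classical device for operators that commute with translations \cite{BE,Hormander}. Our series is modeled on the classical expansions of reproducing kernels \cite{Aronszajn} and Carleman kernels \cite{HS} in an orthonormal basis, and the convergence estimate is the usual one for bounded functionals on $\ell^2$. We claim only the resulting proof, and none of these ingredients.

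Other results of this kind have different hypotheses. Cohen, Geiger and Weiler \cite{CGW} begin with an integral operator and reduce its kernel from two arguments to one; see \cite{NCWP} for a later account and a non-linear extension. For compact groups, Kondor and Trivedi \cite{KT} argue on the Fourier side, and Lang and Weiler \cite{LW} expand kernels in harmonic basis functions. Our basis need not have any relation to the group.

Section \ref{sec:foundations} recalls the argument for CNNs and fixes notation. The theorem is proved in Section \ref{subsec:main}, and its consequences are collected in Section \ref{subsec:continuous}. Section \ref{sec:discussion} discusses what the new proof saves.

\section{Foundations}\label{sec:foundations}

We first look at the model case, and then introduce the spaces on which general layers act.

\subsection{Ordinary convolutional networks}\label{subsec:CNN}

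Let $\phi$ be a bounded operator on $\ell^2(\mathbb{Z}^2)$ that commutes with translations. The single-pixel images $\delta_y$ form an orthonormal basis, and we record their responses $a_y = (\phi\delta_y)(0)$ at the origin. To compute the output at another pixel $x$, expand the input in the shifted basis: $f = \sum_y f(x+y)\,\delta_{x+y}$. Equivariance gives $(\phi\delta_{x+y})(x) = a_y$, so
\begin{equation}
(\phi f)(x) = \sum_{y \in \mathbb{Z}^2} a_y f(x+y).
\end{equation}
Thus $\phi$ is a convolutional layer with kernel $\sum_y a_y\delta_y$. A non-discrete group has no single-pixel images, but we will see that any other orthonormal basis works just as well.

\subsection{Feature maps and induced representations}\label{subsec:features}

Throughout, $G$ is a second-countable locally compact Hausdorff group with identity $e$ and left Haar measure $\mathrm{d}x$, and $K \leq G$ is a compact subgroup. This covers the unimodular Lie groups of \cite{Aronsson}, where manifolds are second-countable by convention.

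Let $\rho$ and $\sigma$ be unitary representations of $K$ on the spaces $\CC^m$ and $\CC^d$ of column vectors. A star denotes conjugate transpose. The space $L^2(G;\rho)$ of \emph{feature maps} is the closure in $L^2(G,\CC^m)$ of the continuous, compactly supported functions with $f(xk) = \rho(k)^{-1}f(x)$ for $x \in G$ and $k \in K$. Its inner product is
\begin{equation}
\langle f,u\rangle = \int_G u(x)^* f(x) \dd x,
\end{equation}
and $G$ acts on it by the \emph{induced representation}
\begin{equation}\label{eq:translation}
(\Lambda_g f)(x) = f(g^{-1}x).
\end{equation}
Each $\Lambda_g$ is unitary because the measure is left-invariant. We use the same notation for $L^2(G;\sigma)$.

\begin{remark}
Feature maps describe the square-integrable sections of the homogeneous vector bundles over $G/K$ associated with $\rho$ and $\sigma$. The theorem in \cite{Aronsson} is stated for feature maps, so we will not need the bundles.
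\end{remark}

Besides the Cauchy--Schwarz inequality, we use two basic facts about these and the other $L^2$ spaces below. They are separable, so the Gram--Schmidt process gives a finite or countable orthonormal basis $(u_n)$, with $f = \sum_n \langle f,u_n\rangle u_n$ for every $f$. They are also complete, so an orthogonal series $\sum_n w_n$ converges if $\sum_n \|w_n\|^2 < \infty$.

\section{$G$-equivariant convolutional layers}\label{sec:layers}

\subsection{From equivariant to convolutional layers}\label{subsec:main}

The following three notions are taken from \cite{Aronsson}.

\begin{definition}
By a \emph{$G$-equivariant layer} we mean a bounded linear map $\phi : L^2(G;\rho) \to L^2(G;\sigma)$ with $\phi\Lambda_g = \Lambda_g\phi$ for every $g \in G$.
\end{definition}

\begin{definition}
A bounded linear map $\phi : L^2(G;\rho) \to L^2(G;\sigma)$ is a \emph{convolutional layer} if there is a \emph{kernel} $\kappa : G \to \CC^{d\times m}$ such that $\phi f = \kappa\star f$ for all $f$, where
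\begin{equation}\label{eq:conv}
[\kappa\star f](g) = \int_G \kappa(g^{-1}x) f(x) \dd x.
\end{equation}
\end{definition}

\begin{definition}\label{def:RKH}
A \emph{left-invariant RKH subspace} is a closed subspace $\mathcal{H} \subseteq L^2(G;\sigma)$, realized as a vector space of functions on $G$, that is preserved by the translations \eqref{eq:translation} and on which every evaluation $h \mapsto h(g)$ is bounded.
\end{definition}

We give matrices the inner product $\operatorname{tr}(B^*A)$. If $\kappa \in L^2(G,\CC^{d\times m})$, then by Cauchy--Schwarz the integral \eqref{eq:conv} converges absolutely for every $g$, and
\begin{equation}\label{eq:CS}
\big|[\kappa\star f](g)\big| \leq \|\kappa\|\,\|f\|.
\end{equation}
The simplest kernels are the outer products $au^* : x \mapsto a\,u(x)^*$, with $a \in \CC^d$ and $u \in L^2(G;\rho)$. Directly from the definitions,
\begin{equation}\label{eq:outer}
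\langle au^*, bw^*\rangle = (b^*a)\,\langle w,u\rangle, \qquad [au^*\star f](g) = \langle f,\Lambda_g u\rangle\, a.
\end{equation}

We can now state Aronsson's theorem, together with a formula for the kernel.

\begin{theorem}\label{thm:main}
Every $G$-equivariant layer $\phi : L^2(G;\rho) \to L^2(G;\sigma)$ whose range lies in a left-invariant RKH subspace is a convolutional layer. For any orthonormal basis $(u_n)$ of $L^2(G;\rho)$, the series
\begin{equation}\label{eq:kernel}
\kappa = \sum_n a_n u_n^*, \qquad a_n = (\phi u_n)(e),
\end{equation}
converges in $L^2(G,\CC^{d\times m})$, and $(\phi f)(g) = [\kappa\star f](g)$ for all $f \in L^2(G;\rho)$ and all $g \in G$.
\end{theorem}

\begin{proof}
By hypothesis, each map $f \mapsto (\phi f)(g)$ is bounded. Let $C$ be its norm for $g = e$. The $d\times N$ matrix with columns $a_1,\ldots,a_N$ represents this map on the span of $u_1,\ldots,u_N$, so each of its $d$ rows has length at most $C$.\footnote{If $r$ is a row of a matrix $A$ of operator norm at most $C$, then $|r|^2 = rr^* \leq |Ar^*| \leq C|r|$.} Hence $\sum_n |a_n|^2 \leq dC^2$. By \eqref{eq:outer}, the terms of \eqref{eq:kernel} are orthogonal with norms $|a_n|$, so the series converges.

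Now fix $g \in G$ and expand $f$ in the orthonormal basis $(\Lambda_g u_n)$. Equivariance gives $(\phi\Lambda_g u_n)(g) = (\Lambda_g\phi u_n)(g) = a_n$, and therefore, by \eqref{eq:outer} and \eqref{eq:CS},
\[
(\phi f)(g) = \sum_n \langle f,\Lambda_g u_n\rangle\, a_n = \sum_n [a_nu_n^*\star f](g) = [\kappa\star f](g). \qedhere
\]
\end{proof}

The rest of the paper comments on this proof and is not needed for it.

\begin{remark}\label{rem:used}
The RKH subspace served only to realize the outputs as functions on $G$ with two properties:
\begin{enumerate}
\item[(i)] The map $f \mapsto (\phi f)(e)$ is linear and bounded.
\item[(ii)] $(\phi\Lambda_g f)(g) = (\phi f)(e)$ for all $f$ and $g$.
\end{enumerate}
Indeed, these imply that $f \mapsto (\phi f)(g) = (\phi\Lambda_g^{-1}f)(e)$ is linear and bounded for every $g$. Nor did the subgroup $K$ enter the proof. So $\rho$ and $\sigma$ may be representations of different compact subgroups, which allows a layer to change the homogeneous space.
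\end{remark}

\begin{remark}
In Definition \ref{def:RKH}, translation acts on the functions in $\mathcal{H}$ pointwise, as it does in the proof in \cite{Aronsson}. One could instead ask only that \eqref{eq:translation} hold almost everywhere for each $g$. The layer is then still convolutional, as we see on replacing $e$ by a generic point.

For each $g$ and $n$, we have $(\phi\Lambda_g u_n)(gy) = (\phi u_n)(y)$ for almost every $y$. The left side equals $\sum_j \langle\Lambda_g u_n,u_j\rangle(\phi u_j)(gy)$, so it is measurable in $(g,y)$. By Fubini's theorem and countability of the basis, there is a point $y_0$ at which the equality holds for all $n$ and almost every $g$. The proof above, with $a_n = (\phi u_n)(y_0)$, gives $(\phi f)(gy_0) = [\kappa\star f](g)$ for almost every $g$. Since right translations preserve null sets, $\phi$ is convolutional with kernel $x \mapsto \kappa(y_0x)$.
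\end{remark}

\subsection{Square-integrable kernels and continuous outputs}\label{subsec:continuous}

Remark \ref{rem:used} lets us identify all the layers that have a square-integrable kernel.

\begin{corollary}\label{cor:continuous}
A $G$-equivariant layer $\phi$ is convolutional with a kernel in $L^2(G,\CC^{d\times m})$ if and only if every output $\phi f$ agrees almost everywhere with a continuous function.
\end{corollary}

\begin{proof}
Suppose that $\phi$ has a square-integrable kernel $\kappa$. Left-invariance of the measure gives $[\kappa\star f](g) = [\kappa\star\Lambda_g^{-1}f](e)$. This is continuous in $g$ by \eqref{eq:CS}, because $g \mapsto \Lambda_g f$ is continuous in the $L^2$ norm \cite[Chapter 2]{Folland}.

Conversely, realize each output as a continuous function. Continuous functions that agree almost everywhere are equal, so this realization is linear and satisfies (ii). Let $(U_j)$ be a decreasing basis of relatively compact open neighborhoods of $e$. Then
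\begin{equation}
(\phi f)(e) = \lim_{j\to\infty} \frac{1}{\operatorname{vol}(U_j)} \int_{U_j} (\phi f)(x) \dd x.
\end{equation}
By the Banach--Steinhaus theorem, a pointwise limit of a sequence of bounded operators on a Hilbert space is bounded. Thus (i) holds as well, and Remark \ref{rem:used} applies.
\end{proof}

\subsubsection{Discrete groups}

The next statement is obtained in \cite{Aronsson} for finite groups and for discrete abelian groups, by way of Plancherel theory. As is well known, discreteness alone is enough.

\begin{corollary}
On a discrete group $G$, all $G$-equivariant layers are convolutional.
\end{corollary}

\begin{proof}
With counting measure we have $|h(g)| \leq \|h\|$, so Theorem \ref{thm:main} applies with $\mathcal{H} = L^2(G;\sigma)$.
\end{proof}

\subsubsection{Compact groups}

For a basis of harmonics, \eqref{eq:kernel} is a Fourier series. The circle shows how the different conditions on a layer compare.

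\begin{example}
Let $G = \mathbb{R}/2\pi\mathbb{Z}$ have total measure one, let $K$ be trivial, and let $m = d = 1$. The functions $u_n(x) = \exp(inx)$, $n \in \mathbb{Z}$, form an orthonormal basis, and each spans a joint eigenspace of the translations. The equivariant layers are therefore the maps $\phi u_n = a_nu_n$ with $(a_n)$ bounded, and \eqref{eq:kernel} reads
\begin{equation}
\kappa(x) = \sum_{n\in\mathbb{Z}} a_n \exp(-inx).
\end{equation}
By Parseval's identity, $\phi$ has a square-integrable kernel exactly when $\sum_n |a_n|^2 < \infty$. The identity layer fails this test, and its series is that of the Dirac measure.

If $\phi$ maps into an RKH subspace, then that subspace contains every $u_n$ with $a_n \neq 0$. A sum of $N$ distinct $u_n$ has norm $\sqrt{N}$ and value $N$ at the identity, so only finitely many $a_n$ can be nonzero. The layer with $a_n = 2^{-|n|}$ is thus covered by Corollary \ref{cor:continuous} but not by the RKHS criterion.
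\end{example}

\section{Discussion}\label{sec:discussion}

We have proved Aronsson's theorem by the calculation that identifies translation equivariant maps on a pixel lattice with convolutions. The original proof is itself short once the Riesz theorem and the reproducing kernel calculation are granted, so the saving lies in what has to be granted. Duality has been reduced to the fact that the length of a row of a finite matrix is at most the norm of the matrix. The kernel is also explicit, being a sum of outer products of test inputs and the responses they produce at one point.

The method produces square-integrable kernels, and Corollary \ref{cor:continuous} shows that it reaches every layer that has one. It does not characterize the convolutional layers whose kernels are only integrable, and it does not treat kernels that are measures or distributions.

\begin{thebibliography}{99}

\bibitem{Aronsson}
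J.~Aronsson.
Homogeneous vector bundles and $G$-equivariant convolutional neural networks.
\emph{Sampling Theory, Signal Processing, and Data Analysis} 20, article 10, 2022. arXiv:2105.05400.

\bibitem{Aronszajn}
N.~Aronszajn.
Theory of reproducing kernels.
\emph{Transactions of the American Mathematical Society} 68, 1950.

\bibitem{BE}
B.~Brainerd and R.~E. Edwards.
Linear operators which commute with translations. Part I: Representation theorems.
\emph{Journal of the Australian Mathematical Society} 6, 1966.

\bibitem{CGW}
T.~Cohen, M.~Geiger, and M.~Weiler.
A general theory of equivariant CNNs on homogeneous spaces.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1811.02017.

\bibitem{CW}
T.~Cohen and M.~Welling.
Group equivariant convolutional networks.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem{Folland}
G.~B. Folland.
\emph{A Course in Abstract Harmonic Analysis}, second edition.
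CRC Press, 2016.

\bibitem{HS}
P.~R. Halmos and V.~S. Sunder.
\emph{Bounded Integral Operators on $L^2$ Spaces}.
Springer, 1978.

\bibitem{Hormander}
L.~H\"ormander.
Estimates for translation invariant operators in $L^p$ spaces.
\emph{Acta Mathematica} 104, 1960.

\bibitem{KT}
R.~Kondor and S.~Trivedi.
On the generalization of equivariance and convolution in neural networks to the action of compact groups.
In \emph{International Conference on Machine Learning}, 2018. arXiv:1802.03690.

\bibitem{LW}
L.~Lang and M.~Weiler.
A Wigner--Eckart theorem for group equivariant convolution kernels.
arXiv:2010.10952, 2020.

\bibitem{NCWP}
E.~Nyholm, O.~Carlsson, M.~Weiler, and D.~Persson.
Equivariant non-linear maps for neural networks on homogeneous spaces.
arXiv:2504.20974, 2025.

\end{thebibliography}

\end{document}
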